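# Two Randomized Variance Stabilization Transforms and the Exact Price of Gaussianity for Poisson Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Photon-limited inverse problems are often handled by taking square roots of the counts and treating the result as Gaussian with variance $1/4$. We determine what it costs to make this assumption true. We give two explicit randomized transforms. One turns a $\mathrm{Poisson}(\mu)$ count into a $\mathcal N(\sqrt\mu,(1+\varepsilon)/4)$ variable, and the other turns a $\mathcal N(\sqrt\mu,(1-\varepsilon)/4)$ variable into such a count. Neither uses $\mu$, and both have total variation error $O(e^{-\varepsilon^3\mu/2})$. As $\varepsilon\to0$ and $\varepsilon^3\lambda\to\infty$, we prove that the smallest possible error over $\mu\ge\lambda$, in either direction, is
$$\exp\Big\{-\Big(\frac{\pi^2}{24}+o(1)\Big)\lambda\varepsilon^3\log\frac1\varepsilon\Big\}.$$
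It follows that $N$ measurements can be converted at the cost of a vanishing fraction of the photons if and only if $\lambda/\log N\to\infty$. Earlier bounds of this generality required $\lambda/N\to\infty$. For $\lambda=N^{o(1)}$ we also find the critical fraction, including its constant.

*Keywords:* Compressed sensing, Poisson noise, Variance stabilization transform, Le Cam deficiency, Weighted polynomials

## 1. Introduction

In photon-limited compressed sensing (CS), a non-negative signal $\boldsymbol x$ is observed through independent counts $y_i\sim\mathrm{Poisson}(\mu_i)$, $1\le i\le N$, where $\boldsymbol\mu=\boldsymbol{\Phi x}$. The square-root variance stabilization transform (VST) [2] suggests treating $\sqrt{\boldsymbol y}$ as $\sqrt{\boldsymbol{\Phi x}}$ plus white Gaussian noise.

Rajwade and Gurumoorthy [1] based two penalized estimators on this idea, one of them approximately pivotal. They avoided assuming Gaussianity in their proofs, because it holds only in the limit. The same obstacle arises for every method designed for Gaussian noise. We ask when it can be removed for all methods at once.

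**Problem statement:** Let $\mathcal K$ range over all randomized maps. These may process the $N$ measurements jointly, but may not depend on $\boldsymbol\mu$. With $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define
$$\delta_N^+(\varepsilon,\lambda)\triangleq\inf_{\mathcal K}\sup_{\min_i\mu_i\ge\lambda}\mathrm{TV}\Big(\mathcal K\,\mathrm{Poisson}(\boldsymbol\mu),\ \mathcal N\big(\sqrt{\boldsymbol\mu},\tfrac{1+\varepsilon}4\boldsymbol I_N\big)\Big),$$
$$\delta_N^-(\varepsilon,\lambda)\triangleq\inf_{\mathcal K}\sup_{\min_i\mu_i\ge\lambda}\mathrm{TV}\Big(\mathcal K\,\mathcal N\big(\sqrt{\boldsymbol\mu},\tfrac{1-\varepsilon}4\boldsymbol I_N\big),\ \mathrm{Poisson}(\boldsymbol\mu)\Big).$$
These are Le Cam deficiencies. Multiplying the Gaussian variance by $1+\varepsilon$ is equivalent to dividing the intensity by $1+\varepsilon$. Thus $\varepsilon$ measures the fraction of photons paid for the conversion.

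**Contributions:**

1. We give closed-form transforms with exponentially small error in both directions (Theorem 2).
2. We find the exact exponent of the best possible error (Theorem 6).
3. We find the sharp threshold for converting $N$ measurements (Theorem 7).
4. We transfer guarantees between Poisson and Gaussian recovery for arbitrary non-negative sensing matrices (Corollary 8).

Sec. 2 states the results and compares them with earlier work. Sec. 3 treats compressive recovery, and Sec. 4 concludes. The proofs follow in the supplemental material. Positive constants $c,C$ may change from line to line.

| Symbol | Meaning |
|---|---|
| $y,\ t,\ \tau$ | Count, Gaussian observation, and $\tau=t^2$ |
| $\mu,\ \lambda$ | Mean count and its lower bound |
| $\omega,\ \kappa$ | $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$ |
| $L,\ \ell,\ W$ | $\varepsilon^3\lambda$, $\log(1/\varepsilon)$ and $\sqrt{L\lambda}$ |
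| $X,\ s$ | $\tau-(1-\varepsilon^2)y$ and $X/(\varepsilon^2\lambda)$ |

Table 1: Glossary of symbols

## 2. Theory

### 2.1. The Two Transforms

Let $0<\varepsilon\le1/2$. Let $\mathrm{He}_n(\xi)=E(\xi+iZ)^n$, with $Z\sim\mathcal N(0,1)$, be the Hermite polynomials. For integers $y\ge0$ and real $\tau\ge0$, define
$$h(y,\tau)\triangleq\frac{e^{-\tau/\omega}}{\sqrt\omega\;y!}\Big(\frac\kappa{2\omega}\Big)^y\mathrm{He}_{2y}(\xi),\qquad \xi\triangleq\sqrt{\frac{2\tau}{\omega\kappa}}.\tag{1}$$
Both transforms use this one function.

**RVST-1:** Given $y$, draw $t\ge\sqrt{(1-\varepsilon^2)y}$ with density proportional to $h(y,t^2)$.

**RVST-2:** Given $t$, draw an integer $0\le y\le t^2/(1-\varepsilon^2)$ with probability proportional to $h(y,t^2)$.

Both ranges correspond to $X\ge0$, or equivalently $\xi\ge2\sqrt{2y}$. There $h>0$, by Lemma L1 below. The density in RVST-1 is a Gaussian times a product of positive linear factors, so it is log-concave.

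### 2.2. Theoretical Guarantees: Preliminaries

We use the following published results.

**Lemma L1** ([11, Secs. 6.32, 8.22, 8.91]): For $n\ge1$, all zeros of $\mathrm{He}_n$ lie in $(-2\sqrt n,2\sqrt n)$. The functions
$$\psi_n(\xi)\triangleq n^{1/12}\mathrm{He}_n(\xi)e^{-\xi^2/4}/\sqrt{n!}$$
are bounded uniformly in $n$ and $\xi$. Moreover $\psi_n(2\sqrt n+xn^{-1/6})\to(2\pi)^{1/4}\mathrm{Ai}(x)$ locally uniformly, where $\mathrm{Ai}$ is the Airy function. ■

**Theorem T1** ([12, Secs. I.1, III.2, IV.1] and [13]): Let $Q\in C^1(\mathbb R)$ be convex and tend to $+\infty$ at $\pm\infty$. Its equilibrium measure is supported on an interval $[a,b]$ with the following properties.

1. If $U$ has the arcsine law on $[a,b]$, then $EQ'(U)=0$ and $E[UQ'(U)]=1$.
2. There is a continuous $D\ge0$, zero on $[a,b]$ and strictly convex on either side of it, such that every polynomial $P$ of degree at most $n$ satisfies
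$$|P(s)|e^{-nQ(s)}\le e^{-nD(s)}\max_{[a,b]}|P|e^{-nQ}.$$
3. Every continuous function that vanishes outside $[a,b]$ is the uniform limit, on any given compact interval, of functions $p_ne^{-nQ}$ with $p_n$ a polynomial of degree at most $n$. ■

**Theorem T2** (Le Cam's randomization criterion [14]): For dominated models on Euclidean spaces, the deficiency is the supremum of the Bayes risk in the input model minus the Bayes risk in the target model. The supremum is over finitely supported priors and $[0,1]$-valued losses on finite action sets. ■

### 2.3. Theoretical Guarantees for our Transforms

We treat both directions together. Write $S$ for the input and $r$ for the output, in units of counts. Thus $(S,r)=(y,\tau)$ in the *forward* direction and $(S,r)=(\tau,y)$ in the *reverse* direction. An integral over the integer variable means a sum. Let $f_\mu$ and $g_\mu$ be the input and target densities in these units. Define the signed kernels
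$$k(\tau|y)\triangleq\frac{y!\;h(y,\tau)}{\Gamma(y+\frac12)\sqrt\tau},\qquad k(y|\tau)\triangleq h(y,\tau).$$

#### 2.3.1. Analysis of RVST-1 and RVST-2

**Lemma 1:** In both directions, $\int k(r|S)\,dr=1$ and $\int f_\mu(S)k(r|S)\,dS=g_\mu(r)$. ■

The signed kernels therefore perform the conversion exactly. Our transforms discard the region $X<0$ and renormalize.

**Theorem 2:** There is an absolute constant $C$ such that, for all $\mu\ge0$ and $0<\varepsilon\le1/2$, each of the following conversions has total variation error at most $Ce^{-\varepsilon^3\mu/2}$:

- RVST-1, from $\mathrm{Poisson}(\mu)$ to $\mathcal N(\sqrt\mu,\frac{1+\varepsilon}4)$;
- RVST-2, from $\mathcal N(\sqrt\mu,\frac{1-\varepsilon}4)$ to $\mathrm{Poisson}(\mu)$. ■

#### 2.3.2. The Optimal Error

Now let $\varepsilon\to0$ and $L\to\infty$ along an arbitrary sequence. A quantity is *negligible* if, for every fixed $B$, it is eventually at most $\varepsilon^{BL}$. An input is *central* if $|S/\lambda-1|\le\varepsilon^{1/5}$. Define the non-negative convex function
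$$V(s)\triangleq\tfrac23-2s+\tfrac43s_+^{3/2}.$$

**Lemma 3:** Uniformly over central inputs, in both directions:

- (a) $k=\varepsilon e^{-LV(s)+o(L)}$ for $s$ in any compact subset of $(0,\infty)$;
- (b) $|k|\le\varepsilon e^{-LV(s)+o(L)}$ for $-\ell^2\le s\le0$;
- (c) $|k|\le\varepsilon e^{-L|s|}$ for $12\le|s|\le\ell^2$;
- (d) the mass of $|k|$ on $|s|>\ell^2$ is negligible. ■

**Lemma 4:** For $q>0$, let $[a_q,b_q]$ be the interval of Theorem T1 for $Q=V/q$. Then $a_q>0$ if $q<\pi^2/12$, and $a_q<0$ if $q>\pi^2/12$. ■

**Lemma 5:** Fix $q>\pi^2/12$ and a direction. There are polynomials $P\ge0$ of degree at most $qL$, with coefficients bounded by $e^{O(L)}$, such that uniformly over central inputs
$$\int_{|s|\le\ell^2}P(s)\,k(r|S)\,dr\le-e^{-o(L)}.\quad■$$

**Theorem 6:** As $\varepsilon\to0$ and $L=\varepsilon^3\lambda\to\infty$, we have in both directions
$$\delta_1^\pm(\varepsilon,\lambda)=\varepsilon^{(\pi^2/24+o(1))L}.$$
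Moreover, uniformly in $N\ge1$,
$$1-3\exp\big(-N\varepsilon^{(\pi^2/12+o(1))L}\big)\ \le\ \delta_N^\pm(\varepsilon,\lambda)\ \le\ \big(N\varepsilon^{(\pi^2/12-o(1))L}\big)^{1/2}.\quad■$$

**Theorem 7:** Let $N\to\infty$ and $\varrho\triangleq\lambda/\log N$. The following hold in each direction.

1. There is a sequence $\varepsilon\to0$ with $\delta_N^\pm\to0$ if and only if $\varrho\to\infty$.
2. Suppose that $\varrho\to\infty$ and $\lambda=N^{o(1)}$, and set
$$\varepsilon_*\triangleq\Big(\frac{36}{\pi^2\varrho\log\varrho}\Big)^{1/3}.$$
For fixed $\alpha>0$, the deficiency $\delta_N^\pm(\alpha\varepsilon_*,\lambda)$ tends to $0$ if $\alpha>1$ and to $1$ if $\alpha<1$. ■

### 2.4. Discussion and Comparisons with Previous Work

1. *Classical Gaussian approximation:* Jittering a count before taking its square root gives Hellinger and total variation error $O(\lambda^{-1/2})$ at $\varepsilon=0$ [5, 6]. For $N$ unrelated means, these bounds require $\lambda\gg N$. The multinomial result of [4] has a similar requirement, and the nonparametric results of [5, 7] use smoothness. Theorem 7 shows that giving up a vanishing fraction of the photons lowers the requirement from $N$ to $\log N$, and no further.

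2. *Signed kernels:* Solving for a signed kernel and then removing its negative part is the approach of Lou, Bresler and Pananjady [8, 9]. Their reductions from a Gaussian source lose a factor in signal-to-noise ratio that is polylogarithmic in the inverse error. Earlier rejection kernels [15] treat finitely many parameter values. Here the loss factor tends to one and the means are unbounded. Theorem 6 also shows that the kernel (1) can be repaired to gain a factor of order $\log(1/\varepsilon)$ over the exponent in Theorem 2.

3. *Origin of Eqn. 1:* In the limit $\varepsilon\to1$, the forward identity in Lemma 1 is the classical representation of a noncentral chi-square law as a Poisson mixture. The function $h(y,t^2)$ is the backward heat flow of $e^{-t^2}t^{2y}/y!$.

4. *Other comparisons:* Teh and Polyanskiy [10] compare distances between mixtures under Poisson and Gaussian noise. Their use of analytic continuation is related to one step of our lower bound. Recent imaging work studies the mean squared error of Gaussian surrogates [16] and learned Gaussianization [17]. We know of no earlier determination of the trade-off in Theorem 6, even up to constants.

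5. *Interpretation of the constant:* Informally, a probability kernel can reproduce about $\pi^2L/12$ moments of $k$ and no more. Each matched moment reduces the error by a factor $\sqrt\varepsilon$.

6. *Scope:* The lower bounds concern conversions that must work for every admissible mean vector. They make no claim about a conversion tailored to one small signal class. Theorem 2 is explicit and non-asymptotic. The transform attaining Theorem 6 is not in closed form.

## 3. Application to Compressive Recovery

**Corollary 8:** Let $\boldsymbol\Phi$ be any non-negative matrix, and let $\mathcal X$ be any class of signals for which all entries of $\boldsymbol{\Phi x}$ are at least $\lambda$. Put $p=CNe^{-\varepsilon^3\lambda/2}$. Apply RVST-1 to each count to obtain $\boldsymbol t$. For each $\boldsymbol x\in\mathcal X$ there is a coupling under which, with probability at least $1-p$,
$$\boldsymbol t=\sqrt{\boldsymbol{\Phi x}}+\boldsymbol\eta,\qquad\boldsymbol\eta\sim\mathcal N\big(\boldsymbol0,\tfrac{1+\varepsilon}4\boldsymbol I_N\big).$$
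For any $[0,1]$-valued loss, let $R_P$ be the Poisson minimax risk over $\mathcal X$. Let $R_G(v)$ be the minimax risk when $\sqrt{\boldsymbol{\Phi x}}$ is observed in white Gaussian noise of variance $v$. Then
$$R_G\big(\tfrac{1-\varepsilon}4\big)-p\le R_P\le R_G\big(\tfrac{1+\varepsilon}4\big)+p.\quad■$$

This follows from Theorem 2 by a union bound and by composing estimators with the transforms. If $\lambda\ge32\log N$, the choice $\varepsilon^3=4(\log N)/\lambda$ gives $p=C/N$.

*Flux-preserving matrices:* Let $\boldsymbol\Phi$ have independent entries equal to $0$ or $1/N$ with equal probability, as in [1, 3]. Let $I=\|\boldsymbol x\|_1$, and suppose that $\|\boldsymbol x\|_2\le I/(4\sqrt{\log N})$. By Hoeffding's inequality, all means are at least $I/(4N)$ with probability at least $1-1/N$. The conversion is then asymptotically free when $I\gg N\log N$.

*Pivotal estimation:* Write $\boldsymbol{\Phi x}=\boldsymbol{A\theta}$, and replace $\sqrt{\boldsymbol y}$ by $\boldsymbol t$ in the estimator VST-2 of [1]. At the true signal, its data-fidelity gradient $3\boldsymbol A^T(\sqrt{\boldsymbol{A\theta}}-\boldsymbol t)$ equals $-3\boldsymbol A^T\boldsymbol\eta$ with probability at least $1-p$. A regularization parameter calibrated by Gaussian simulation therefore has its nominal coverage to within $p$.

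*Dark measurements:* If no lower bound on the means is available, add independent $\mathrm{Poisson}(\lambda)$ counts first. The coupling then holds for every non-negative signal, with mean $\sqrt{\boldsymbol{\Phi x}+\lambda}$.

## 4. Conclusion

A randomized VST makes Poisson noise Gaussian to exponential accuracy, and a companion transform reverses the conversion. We have found the optimal error exponent and the sharp photon cost for $N$ measurements. The work is theoretical, and we report no numerical experiments. Open questions include the exact exponent at fixed $\varepsilon$ and the corresponding law for Poisson–Gaussian noise.

## Supplemental Material

### S1. Proof of Lemma 1

*Forward direction.* Use $y!\,\Gamma(y+\frac12)=\sqrt\pi(2y)!/4^y$ and $\sum_n\mathrm{He}_n(\xi)z^n/n!=e^{\xi z-z^2/2}$, with $z^2=2\kappa\mu/\omega$. This gives
$$\sum_y\frac{e^{-\mu}\mu^y}{y!}k(\tau|y)=\frac{e^{-\mu-\tau/\omega}}{\sqrt{\pi\omega\tau}}\sum_y\frac{\mathrm{He}_{2y}(\xi)z^{2y}}{(2y)!}=\frac{e^{-(\tau+\mu)/\omega}}{\sqrt{\pi\omega\tau}}\cosh\frac{2\sqrt{\tau\mu}}\omega .$$
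This is the density of $t^2$ for $t\sim\mathcal N(\sqrt\mu,\omega/2)$. The Hermite series is absolutely bounded by $e^{\xi z+z^2/2}$, so we may integrate it termwise in $\tau$. Comparing powers of $\mu$ gives $\int k(\tau|y)d\tau=1$.

*Reverse direction.* Evaluating $E\exp\{w(\xi+iZ)^2\}$ at $w=\kappa z/(2\omega)$ gives, for $|z|<\omega/\kappa$,
$$\sum_yh(y,\tau)z^y=(\omega+\kappa z)^{-1/2}e^{u\tau},\qquad u=\frac{z-1}{\omega+\kappa z}.$$
At $z=1$ the sum is one. For $t\sim\mathcal N(\sqrt\mu,\kappa/2)$ and $\mathrm{Re}\,u\le0$,
$$Ee^{ut^2}=(1-\kappa u)^{-1/2}e^{\mu u/(1-\kappa u)}.$$
Since $1-\kappa u=1/(\omega+\kappa z)$, the expected generating function is $e^{\mu(z-1)}$ near $z=0$. Cauchy's formula on a small circle identifies the coefficients. ■

### S2. Proof of Theorem 2

For $y\ge1$, Eqn. 1 can be rewritten as
$$h=A_y\,e^{-\beta y+\gamma X}\psi_{2y}(\xi),\qquad\beta=2\,\mathrm{artanh}\,\varepsilon-2\varepsilon,\quad\gamma=\frac{2\varepsilon}{1-\varepsilon^2},\tag{2}$$
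where
$$A_y=\frac{\sqrt{(2y)!}}{\sqrt\omega\,2^y\,y!\,(2y)^{1/12}}\sim c\,\omega^{-1/2}y^{-1/3}.$$
We have $\beta\ge2\varepsilon^3/3$ and $\gamma\ge2\varepsilon$. Lemma L1 therefore gives
$$|h|\le Cy^{-1/3}e^{-2\varepsilon^3y/3-2\varepsilon|X|}\qquad(X<0).\tag{3}$$

In the forward direction, $|k|\le\sqrt{2y/\tau}\,|h|$ and
$$\int_{X<0}\sqrt{y/\tau}\,e^{-\varepsilon|X|}d\tau\le C/\varepsilon.$$
Indeed, the part $\tau\ge y/4$ contributes at most $2/\varepsilon$, and the rest at most $ye^{-\varepsilon y/2}$. In the reverse direction, $X<0$ forces $y\ge\max(1,\tau)$, and we sum a geometric series. In both cases,
$$\int_{X<0}|k(r|S)|\,dr\le C\varepsilon^{-1}\max(1,S)^{-1/3}e^{-2\varepsilon^3S/3}.\tag{4}$$
In particular, $\|k(\cdot|S)\|_1\le C/\varepsilon$ for every $S$.

If $k$ has mass one and $k'\ge0$ is nonzero, then
$$\big\|k'/\|k'\|_1-k\big\|_1\le2\|k'-k\|_1.\tag{5}$$
By Lemma 1, the error in units of counts is thus at most the expectation of (4).

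We may assume that $\varepsilon^3\mu\ge1$. For both input laws, $P(S<\mu/4)\le e^{-\mu/4}$, so this event contributes at most $C\mu^{1/3}e^{-\mu/4}$. On its complement, the prefactor in (4) is bounded. Both laws also satisfy $Ee^{-uS}\le e^{-\mu u/(1+u)}$ for $u\ge0$. Taking $u=2\varepsilon^3/3\le1/12$ gives the bound $Ce^{-\varepsilon^3\mu/2}$.

Finally, RVST-1 outputs $\sqrt\tau$. The target Gaussian is negative with probability at most $e^{-\mu}$, which is absorbed in this bound. ■

### S3. Proof of Lemma 3

For central inputs and $|s|\le\ell^2$, we have $y\sim\tau\sim\lambda$ and $k=(1+o(1))h$. Since $\lambda^{-1/3}=o(\varepsilon)$, Eqn. 3 proves (b), and hence (c) for negative $s$. For $s<-\ell^2$, repeat the proof of (4) using $e^{-2\varepsilon|X|}\le e^{-L\ell^2}e^{-\varepsilon|X|}$. This proves (d) for negative $s$.

Now let $X>0$ and $n=2y\ge2$. Put
$$v=\sqrt{X/\tau},\qquad\zeta=\frac{\xi(1+v)}2,\qquad\sigma^2=\frac{1+v}{2v}.$$
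Then $\zeta(\xi-\zeta)=n$, $\zeta^2\ge n$ and $\sigma^{-2}=1-n/\zeta^2$. Shifting the contour in $E(\xi+iZ)^n$ by $i(\xi-\zeta)$ gives
$$\mathrm{He}_n(\xi)=\zeta^ne^{(\xi-\zeta)^2/2}J,\qquad J=E\big[(1+iZ/\zeta)^ne^{-inZ/\zeta}\big].$$
Separating modulus and phase, $J=\sigma E[A(\sigma Z)\cos\Theta(\sigma Z)]$, where
$$A(z)=(1+z^2/\zeta^2)^{n/2}e^{-nz^2/(2\zeta^2)}\in\Big[1-\frac{z^4}{4n},1\Big],$$
$$|\Theta(z)|=n\Big|\arctan\frac z\zeta-\frac z\zeta\Big|\le\frac{|z|^3}{3\sqrt n}.$$
Hence $\sigma(1-2\sigma^6/n)\le J\le\sigma$. Substitution in (1) yields
$$h=\frac J{\sqrt\omega}\,\frac{e^{-y}y^y}{y!}\,e^{\mathcal E(\tau)},\qquad\mathcal E(\tau)=y-\frac\tau\omega+y\log\frac{\kappa\zeta^2}{2\omega y}+\frac{(\xi-\zeta)^2}2.$$
At $\tau=y$ we have $v=\varepsilon$ and $\mathcal E=0$. The expression for $\mathcal E$ is stationary in $\zeta$, so
$$\mathcal E'(\tau)=2(\varepsilon-v)/(1-\varepsilon^2).$$

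For $s$ in a compact subset of $(0,\infty)$, we have $v\sim\varepsilon\sqrt s$ and $\sigma^6/n=O(1/L)$. The prefactor of $e^{\mathcal E}$ has order $\varepsilon/\sqrt L$, and
$$\mathcal E=L\int_1^s(2-2\sqrt u)\,du+o(L)=-LV(s)+o(L).$$
This proves (a).

For $s\ge12$ we have $\tau\ge y$ and $y\le(1+o(1))\lambda$. On $\tau\ge y$ we have $v\ge\varepsilon$, and $v\ge2\varepsilon$ once $X\ge5\varepsilon^2y$. Thus $\mathcal E\le-2\varepsilon(X-5\varepsilon^2y)$, and
$$k\le C(\varepsilon y)^{-1/2}e^{-2Ls+11L}.$$
This proves (c) and (d) for positive $s$. The omitted term $y=0$ occurs only in the reverse direction and is at most $2e^{-\tau}$. ■

### S4. Proof of Lemma 4

We have $V'(s)=2\sqrt{s_+}-2$, so Theorem T1(1) forces $b>0$. Write the arcsine variable on $[a,b]$ as $b(1-\vartheta U)$, where $U$ is arcsine on $[0,1]$ and $\vartheta=1-a/b$. Put $w_\vartheta=\sqrt{(1-\vartheta U)_+}$. The two conditions become
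$$b=(Ew_\vartheta)^{-2},\qquad q=b\,\vartheta\Big(1-\frac{2E[Uw_\vartheta]}{Ew_\vartheta}\Big).$$
The first two factors of $q$ increase with $\vartheta$. The third is positive and non-decreasing, because $w_{\vartheta'}/w_\vartheta$ is non-increasing in $U$ for $\vartheta'>\vartheta$. Hence $q$ is strictly increasing in $\vartheta$.

The case $a=0$ is $\vartheta=1$. There $Ew_1=2/\pi$ and $E[Uw_1]=2/(3\pi)$, so $q=\pi^2/12$. ■

### S5. Proof of Lemma 5

We build a polynomial that concentrates $k$ on a negative lobe of the Airy function.

Fix $q'\in(\pi^2/12,q)$, and put $\eta=(q-q')/5$ and $d=|a_{q'}|/2$. Define
$$\widetilde V(s)=V(s-d)-2d.$$
Then $\widetilde V\le V$, and $\widetilde V(s)=\frac23-2s$ for $s\le d$. By Lemma 4, the equilibrium interval of $\widetilde V/q'$ has $0$ in its interior. Choose a continuous $\varphi$ supported in that interval, with $\varphi(0)=1$.

For a fixed central input, the exponent in (2) is exactly affine in $s$:
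$$-\beta y+\gamma X=-\beta_S+2L's.$$
Here $\beta_S=(\frac23+o(1))L$. The slope $2L'$ is $\gamma\varepsilon^2\lambda$ in the forward direction and $(\gamma+\beta/(1-\varepsilon^2))\varepsilon^2\lambda$ in the reverse direction. Thus $L'\sim L$, and $L'$ does not depend on $S$.

Let $n=\lfloor q'L'/2\rfloor$, and let $K>\max(12,d)$ be a large constant. Theorem T1(3) gives real polynomials $p_n$ with $p_ne^{-n\widetilde V/q'}\to\varphi$ uniformly on $[-K,K]$.

Fix $x_1$ with $\mathrm{Ai}(x_1)<0$. Since $\mathrm{Ai}$ is bounded and continuous, we can fix $M$ so large that
$$\mathcal I\triangleq\int\mathrm{Ai}(x)\,\frac{\sin^2(M(x-x_1))}{M^2(x-x_1)^2}\,dx<0.$$
Put $x=(2L)^{2/3}s$, and choose an odd integer $j\sim2KM(2L)^{2/3}$. With $T_j$ the Chebyshev polynomial, define
$$F(s)=\frac{T_j(z)}{jz},\qquad z=\frac{x-x_1}{2K(2L)^{2/3}}.$$
For $|z|\le1$ we have $|T_j(z)|=|\sin(j\arcsin z)|$. Hence $F^2\le\min(1,C(x-x_1)^{-2})$ on $|s|\le K$. Also, $F^2$ converges locally uniformly in $x$ to the weight in $\mathcal I$. Set
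$$P(s)=p_n(s)^2\,(1-s^2/K^2)^{2\lceil\eta L\rceil}F(s)^2.$$
Its degree is $(q'+4\eta+o(1))L\le qL$. It is bounded by $e^{CL}$ on $[-1,1]$, so its coefficients are bounded by $e^{CL}$. For large $L$, this constant $C$ does not depend on $K$.

We split the integral into three ranges.

*The range $K\le|s|\le\ell^2$.* Here $P\le(C|s|)^{CL}$. For $K$ large, Lemma 3(c) bounds the contribution by $e^{-L}$.

*The range $d\le|s|\le K$.* Lemma 3(a,b) and $\widetilde V\le V$ give $p_n^2|k|\le\varepsilon e^{o(L)}$. The middle factor of $P$ is at most $e^{-cL}$, and the range of $r$ has length $O(L/\varepsilon)$. The contribution is at most $e^{-cL+o(L)}$.

*The range $|s|\le d$.* Since $2n/q'=L'+O(1)$, Eqn. 2 gives
$$p_n^2\,k=c_S\,\lambda^{-1/3}\psi_{2y}(\xi)\,\big(\varphi(s)^2+o(1)\big)e^{O(|s|)},$$
where $c_S=e^{o(L)}$ is positive and independent of $r$. For bounded $x$, we have $(\xi-2\sqrt{2y})(2y)^{1/6}=x+o(1)$. Lemma L1 and dominated convergence show that the contribution is $c_S(c\,\mathcal I+o(1))$ with $c>0$. In the reverse direction, the integral is a Riemann sum in $x$ with mesh $O(\lambda^{-1/3})$, and the same limit holds.

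The last contribution is at most $-e^{-o(L)}$ and dominates the other two. ■

### S6. Proof of Theorem 6: Upper Bound

Fix $0<q<\pi^2/12$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We construct a transform of one measurement whose output and target satisfy
$$H^2\le\varepsilon^{(q-o(1))L}.\tag{6}$$
This suffices, because $\mathrm{TV}\le H$ and $H^2$ is subadditive over products. In Steps 1–3, assume that $\mu=\lambda(1+O(\varepsilon^{1/4}))$.

**Step 1: A correction with vanishing moments.** Let $n=\lfloor qL\rfloor$ and $[a,b]=[a_q,b_q]$. By Lemma 4, $a>0$. Theorem T1(2), the convexity of $D$, and $V\ge0$ give a constant $c_0>0$ such that
$$|P(s)|e^{-LV(s)}\le e^{-3c_0L(1+|s|)}\max_{[a,b]}|P|e^{-LV}$$
for $s\le a/2$ and $\deg P\le n$.

Let $m_+$ have density $e^{c_0L-LV(s)}$ on $[-2\ell^2,a/2]$. On polynomials of degree at most $n$, the functional $P\mapsto\int P\,dm_+$ has norm at most $e^{-c_0L}$ with respect to the weighted maximum above. The Hahn–Banach and Riesz theorems give a signed measure $m_-$ on $[a,b]$ with the same moments up to order $n$, and with
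$$\int e^{LV}d|m_-|\le e^{-c_0L}.\tag{7}$$

Push $m_+-m_-$ forward by $s\mapsto\varepsilon^2\lambda(s-1)$. Convolve the result with $n+1$ uniform laws on $[0,1]$ and one uniform law on $[0,1/\varepsilon]$. Call the resulting continuous function $G$.

The function $G$ is supported on $|x|\le3\ell^2\sqrt\varepsilon\,W$. Both $\int|G|$ and $\sum_y|G(\tau-y)|$ are at most $e^{CL}$. The Fourier transform of $G$ vanishes to order $n+1$ at every point of $2\pi\mathbb Z$. Poisson summation therefore gives, for all $\tau$ and $\deg P\le n$,
$$\int P(x)G(x)\,dx=0,\qquad\sum_{y\in\mathbb Z}P(\tau-y)G(\tau-y)=0.\tag{8}$$

**Step 2: Positivity.** Define
$$\widetilde k(r|S)=k(r|S)+G(\tau-y)\,\mathbf 1\{S\text{ is central}\}.$$
By (8), it has mass one. For central inputs and $|s|\le3\ell^2$, we have $s=1+(\tau-y)/(\varepsilon^2\lambda)+o(1)$. The smoothing density in Step 1 is at most $\varepsilon$, and its width is $o(\varepsilon^2\lambda)$. Two bounds follow.

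- On $-\ell^2\le s\le0$, we have $G\ge(\varepsilon/L)e^{c_0L-LV(s)-o(L)}$. By Lemma 3(b), this exceeds $|k|$.
- The negative part of $G$ lies within $o(1)$ of $s\in[a,b]$. By (7), it is at most $\varepsilon e^{-c_0L-LV(s)+o(L)}$. By Lemma 3(a), this is less than $k$.

For central inputs, $\widetilde k$ can thus be negative only on $s<-\ell^2$, where its negative mass is negligible. Non-central inputs have probability at most $2e^{-c\varepsilon^{2/5}\lambda}$ and negative mass at most $C/\varepsilon$.

Take the normalized positive part of $\widetilde k$ as the transform. By (5) and Lemma 1, its output density is $g_\mu+e$ up to a negligible $L^1$ error, where
$$e(r)=\int_{S\text{ central}}f_\mu(S)\,G(\tau-y)\,dS.$$

**Step 3: The correction barely changes the output.** Extend the Poisson mass function to $e^{-\mu}\mu^z/\Gamma(z+1)$, and extend the density of $t^2$ by its explicit formula. For complex $z$ with $|z-\mu|\le2W\ell^{2/3}$, Stirling's formula and Taylor expansion show that both $f_\mu(z)$ and $g_\mu(z)$ have the form
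$$(2\pi\mu)^{-1/2}\exp\Big\{-\frac{(z-\mu)^2}{2\mu}+o(L)\Big\}.$$
Indeed, the error in the exponent is $O(1+\varepsilon L\ell^{4/3}+\varepsilon^{3/2}L\ell^2)$. For $|r-\mu|\le W\ell^{2/3}$, it follows that
$$\max_{|z-r|\le W}|f_\mu(z)|\le e^{CL\ell^{2/3}}g_\mu(r).$$

For such $r$, every input with $G(\tau-y)\ne0$ is central. By (8), we may subtract from $f_\mu$ its Taylor polynomial of degree $n$ at $r$. Cauchy's estimate for the remainder gives
$$|e(r)|\le e^{CL\ell^{2/3}}(3\ell^2\sqrt\varepsilon)^{n+1}g_\mu(r)\le\varepsilon^{(q/2-o(1))L}g_\mu(r).$$
Outside this range of $r$, the mass of $|e|$ is at most
$$e^{CL}P\big(|S-\mu|>W\ell^{2/3}/2\big)\le2e^{CL-cL\ell^{4/3}},$$
which is negligible.

The output density is therefore $g_\mu(1+\theta)$ plus a negligible $L^1$ term, with $|\theta|\le\varepsilon^{(q/2-o(1))L}$. This proves (6) for the present range of $\mu$. Passing from $\tau$ to $t=\sqrt\tau$ adds a negligible error.

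**Step 4: All $\mu\ge\lambda$.** Put $p=\varepsilon^{3/2}$. Split a Poisson input into independent counts with means $p\mu$ and $(1-p)\mu$. Split a Gaussian input into independent Gaussians with the same mean, and with the variance divided by $p$ and by $1-p$.

The first part estimates the intensity of the second to relative accuracy $O(\varepsilon^{1/4})$. It fails with probability at most $2e^{-c\varepsilon^2\mu}$, which is negligible. Round the estimate to a positive integer $\widehat\lambda$.

Apply Steps 1–3 to the second part, with parameters $\widehat\lambda$ and $\varepsilon'$. In the forward direction, take $1+\varepsilon'=(1+\varepsilon)(1-p)$ and divide the output by $\sqrt{1-p}$. In the reverse direction, take $1-\varepsilon'=(1-\varepsilon)/(1-p)$.

In both cases $\varepsilon'\sim\varepsilon$. When the estimate is accurate, $\varepsilon'^3\widehat\lambda\ge(1-o(1))L$. Steps 1–3 hold along every admissible sequence, so their bound is uniform in $\mu\ge\lambda$. Convexity of $H^2$ gives (6). Finally, let $q\uparrow\pi^2/12$. ■

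### S7. Proof of Theorem 6: Lower Bound

**Step 1: Mixed moments.** Suppose that a transform $\mathcal K$ of one measurement has error at most $\delta\le1$ for all $\mu\ge(1-\varepsilon)\lambda$. This shift of the endpoint changes $L$ only by a factor $1+o(1)$. Express the output in units of counts. Standardize the input as $Z=(y-\lambda)/W$ in the forward direction and $Z=(t-\sqrt\lambda)/\sqrt L$ in the reverse direction.

For a function $\phi$ of the output with $|\phi|\le1$, define the following function of the input:
$$\Delta_\phi=\int\phi\,d\mathcal K-\int\phi(r)k(r|S)\,dr.$$
By (4), $|\Delta_\phi|\le C/\varepsilon$. By Lemma 1, $|E_\mu\Delta_\phi|\le2\delta$ for $\mu\ge(1-\varepsilon)\lambda$.

Consider the entire function $F(w)=E_\lambda[e^{LwZ}\Delta_\phi]$. For real $|w|\le1$, tilting the input law by $e^{LwZ}$ gives the input law at some $\mu=\lambda(1+O(\varepsilon^{3/2}))$, with normalizer $e^{O(L)}$. Hence, for some $B=\varepsilon^{-o(L)}$, we have $|F|\le B$ on the unit disc and $|F|\le B\delta$ on its real diameter.

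In either half-disc, the harmonic measure of the arc at $w$ is at most $\frac4\pi\arctan|w|\le2|w|$. The maximum principle for $\log|F|$ gives $|F(w)|\le B\delta^{1-2|w|}$. Cauchy's estimate on $|w|=1/\ell$ now yields, for $j=O(L)$,
$$|E_\lambda[Z^j\Delta_\phi]|\le j!\,(\ell/L)^jB\,\delta^{1-2/\ell}\le\varepsilon^{-o(L)}\delta^{1-2/\ell}.\tag{9}$$

**Step 2: A non-negative test function.** Fix $q>\pi^2/12$, and take $P$ from Lemma 5. Put
$$\Pi=P(s)\,\mathbf 1\{|r-\lambda|\le W\ell\}\ge0.$$
We have
$$s=1+\varepsilon^{-1/2}\Big[\frac{\tau-\lambda}W-(1-\varepsilon^2)\frac{y-\lambda}W\Big],$$
and $(S-\lambda)/W$ equals $Z$ or $2Z+\varepsilon^{3/2}Z^2$. Therefore
$$\Pi=\sum_{j\le2qL}Z^j\phi_j(r),\qquad\|\phi_j\|_\infty\le\varepsilon^{-(q/2+o(1))L}.\tag{10}$$

Let the input have parameter $\lambda$. The expectation of $\Pi$ under $\mathcal K$ is non-negative. We claim that its expectation under the signed kernel $k$ is at most $-e^{-o(L)}$.

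Inputs with $|S-\lambda|\le W\ell/2$ are central, and for them the indicator equals one on $|s|\le\ell^2$. Lemma 5 applies to that range. The remaining outputs contribute negligibly, by (10) and Lemma 3(d).

The other inputs have probability at most $2e^{-cL\ell^2}$. Their contribution is negligible by (10), the bound $\|k\|_1\le C/\varepsilon$, the Cauchy–Schwarz inequality, and $Ee^{CL|Z|}=e^{O(L)}$. This proves the claim.

Comparing the two expectations by (9) and (10), we get
$$e^{-o(L)}\le\varepsilon^{-(q/2+o(1))L}\,\delta^{1-2/\ell}.$$
Thus $\delta\ge\varepsilon^{(q/2+o(1))L}$. Letting $q\downarrow\pi^2/12$ proves the lower bound for $\delta_1^\pm$.

**Step 3: Joint transforms of $N$ measurements.** By Theorem T2, there are a prior and a $[0,1]$-valued loss whose Bayes risks satisfy
$$R_{\rm in}-R_{\rm target}=\Delta\ge\delta_1^\pm/2.$$
Draw $\mu_1,\dots,\mu_N$ independently from this prior. Apply any joint transform, and then apply the target model's Bayes rule to each output coordinate.

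If the outputs had the target law, Hoeffding's inequality would bound the average loss by $R_{\rm target}+\Delta/3$, except with probability $e^{-2N\Delta^2/9}$.

For the actual outputs, condition on the inputs and on the randomization. The $\mu_i$ remain independent, and so do the losses. Each conditional mean loss is at least the smallest posterior risk given the corresponding input. These smallest posterior risks are i.i.d. with mean $R_{\rm in}$. Two applications of Hoeffding's inequality show that the average loss exceeds $R_{\rm in}-2\Delta/3$, except with probability $2e^{-2N\Delta^2/9}$.

The two thresholds coincide. Hence
$$\delta_N^\pm\ge1-3\exp\{-N(\delta_1^\pm)^2/18\},$$
which completes the proof. ■

### S8. Proof of Theorem 7

If $\varrho\to\infty$, take $\varepsilon^3=4/\varrho$ in Theorem 2. Then $\varepsilon\to0$ and $\delta_N^\pm\le C/N$.

Conversely, suppose that $\varepsilon\to0$ and that $\lambda\le B\log N$ along a subsequence. The deficiencies are non-increasing in $\lambda$. They are also non-increasing in $\varepsilon$, since Gaussian noise can be added to the output or to the input. We may therefore replace $\lambda$ by $B\log N$, and then $\varepsilon$ by $\max(\varepsilon,\lambda^{-1/4})$. Now $L\to\infty$ and $L\ell=o(\log N)$. Theorem 6 gives $\delta_N^\pm\to1$ along the subsequence.

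For the second part, $\varepsilon=\alpha\varepsilon_*$ gives
$$L=\frac{36\alpha^3\log N}{\pi^2\log\varrho}\to\infty,\qquad\ell\sim\frac13\log\varrho.$$
Hence $N\varepsilon^{(\pi^2/12+o(1))L}=N^{1-\alpha^3+o(1)}$, and Theorem 6 gives both limits. ■
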